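# Efficiency for Bandwidth Selection under $L_p$ Loss: Smoothness Thresholds and Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $L_2$ loss, cross-validation selects the bandwidth of a kernel density estimate efficiently: it asymptotically matches the best bandwidth at every bounded density. For other $L_p$ losses, the published guarantees either assume a smooth density or lose a constant factor. We determine exactly how much smoothness efficiency requires, for every $1\le p<\infty$ and in every dimension. For a kernel of order $r$ and an even integer $p$, an efficient selector exists for the densities of Hölder exponent $s$ if and only if $s>r(p-2)/(p-1)$. For every other $p$, one exists if and only if $s>r$. At or below these thresholds no estimator of any form matches the best bandwidth. We also find the smallest constant factor that can be guaranteed there for all kernels of order $r$. It is a step function of $s$, with explicit breakpoints and with values given by a moment problem on the real line.

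KEY WORDS: Density estimation; Hypothesis selection; Moment matching; Oracle inequality; Tuning parameter.

## 1 Introduction

Kernel smoothing is among the basic methods for learning a distribution from data. Given independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R^d$, the kernel estimate is
$$
f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).
$$
Its accuracy is governed by the bandwidth $h$, which must be chosen from the data. A natural goal, familiar from model selection in regression (Shibata, 1981; Li, 1987), is *efficiency*. This means that, at each fixed $f$, the selected bandwidth asymptotically performs as well as the best bandwidth for that $f$.

For $L_2$ loss, Stone (1984) proved that least squares cross-validation is efficient under boundedness conditions alone. For $L_1$ loss, plug-in and double kernel rules are efficient or nearly so when the density is sufficiently smooth (Hall and Wand, 1988; Devroye, 1989). Without smoothness, Devroye and Lugosi (1996, 1997) used the minimum distance method of Yatracos (1985) to come within a factor of 3 of the best bandwidth. For general $L_p$ losses, Goldenshluger and Lepski (2011) proved oracle inequalities whose leading constants exceed one. These results do not say how much smoothness is needed for the constant one, or what the best constant is when that smoothness is missing.

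Two other lines of work are close to this question. In hypothesis selection under $L_1$ loss, the best factor relative to an arbitrary finite list of densities is 3 if the output must belong to the list and 2 otherwise (Chan et al., 2014; Bousquet et al., 2019, 2021). The lower bounds there use specially designed lists, and rough distributions that change with $n$. In functional estimation, Lepski et al. (1999) discovered that the $L_p$ norm of a signal is much easier to estimate when $p$ is an even integer. Their lower bounds use priors with matching moments, a technique developed further by Cai and Low (2011) and, for densities, by Goldenshluger and Lepski (2022). A loss that is hard to estimate can still be easy to minimize, so these results do not decide whether efficient selection is possible.

This paper answers the question in three parts. First, we show that efficiency extends from $L_2$ to $L_4,L_6,\dots$ above an explicit smoothness threshold, which is smaller than the order of the kernel and does not depend on the dimension. Second, we show that this threshold is exact, and that for all other $p$ the threshold is the order of the kernel. The lower bounds hold for arbitrary estimators and at a single fixed density. Third, we determine the optimal kernel-free constant at every smoothness below the threshold.

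Section 2 describes the setting, the procedures and the efficiency result. Section 3 gives the optimal constants, Section 4 works through examples, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Bandwidth Selection under $L_p$ Loss

Fix $1\le p<\infty$, and write $\|\cdot\|$ for the norm of $L_p(\mathbb R^d)$. For noninteger $t>0$, let $C^t$ be the usual Hölder space on $\mathbb R^d$. Let $Q=[0,1]^d$. For $s>0$ we define
$$
\mathcal F_s=\{\text{densities that vanish outside }Q\text{ and belong to }C^t\text{ for all }t<s\}.
$$
These are the densities on $Q$ with Hölder exponent at least $s$. No bound on their Hölder norms is imposed. We make the following assumptions on the kernel.

- **(A1)** $K$ is even and Lipschitz, and $\int K=1$.
- **(A2)** $K$ has order $r\ge2$: its moments of degrees $1,\dots,r-1$ vanish, and some moment of degree $r$ does not.
- **(A3)** $|K(x)|+|\nabla K(x)|\le C(1+|x|)^{-d-r-1}$ almost everywhere.

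The Gaussian and Epanechnikov kernels satisfy these assumptions with $r=2$. We write $\widehat K(\omega)=\int K(x)\cos(\omega\cdot x)\,dx$.

The oracle risk, and the asymptotic risk ratio of a sequence of estimators $\hat f_n$, are
$$
R_n(f)=\inf_{h>0}E\|f_{n,h}-f\|^p,\qquad
\mathcal E(\hat f,f)=\limsup_{n\to\infty}\frac{E\|\hat f_n-f\|^p}{R_n(f)}.
$$
A data-dependent bandwidth $H$ is *asymptotically efficient on* $\mathcal F_s$ if $\hat f_n=f_{n,H}$ has $\mathcal E(\hat f,f)\le1$ for every $f\in\mathcal F_s$. The best constant available to arbitrary estimators is
$$
c(K,p,s)=\inf_{\hat f}\ \sup_{f\in\mathcal F_s}\mathcal E(\hat f,f).
$$
Throughout, we suppress the dependence on $n$ in
$$
\eta=n^{-1/(2r+d)},\qquad b=\eta^r,\qquad L=\log n,\qquad A_0=b/L,\qquad T=\lceil\log L\rceil+1.
$$
We also fix a smooth, even, compactly supported kernel $\Lambda$ of order greater than $r$.

### 2.1 Selection Procedures

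The procedures take as inputs a noninteger $t\in(0,r)$, an integer $1\le m\le p$, and a small $\delta>0$. They estimate the first $m$ moments of the error of a kernel estimate over sets on which competing estimates differ by nearly constant amounts.

*Candidates.* Hold out $n_2=\lceil n^{1-\delta}\rceil$ observations, and let $q_h$ be the kernel estimate computed from the others. Let $\mathcal H$ consist of the multiples of $n^{-3}$ in $[n^{-(1-\delta)/d},n^{-\delta}]$.

*Cells.* For each tuple $(h_1,\dots,h_T)\in\mathcal H^T$, put $D=\max_i\|q_{h_i}-q_{h_1}\|$. For $x\in Q$, let $A(x)$ be the smallest of the numbers $A_0,2A_0,4A_0,\dots$ that is at least $\max_i|q_{h_i}(x)-q_{h_1}(x)|$. Let $u_i(x)$ be $q_{h_i}(x)-q_{h_1}(x)$ rounded toward zero to a multiple of $A(x)/L$. The *cells* of the tuple are the level sets of $(A,u_1,\dots,u_T)$ in $Q$. Since $|q_h|\le Cn$, there are $O(L(2L+1)^T)=n^{o(1)}$ cells. We also have
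$$
\|A1_Q\|\le A_0+2TD.\tag{1}
$$

*Moment estimates.* From the held-out data, form $\lceil L^2\rceil$ disjoint groups, each consisting of $m$ disjoint blocks of size $n_3=\lfloor n^{1-2\delta}\rfloor$. For a cell $E$ on which $A(x)=A$, put $w=(n^{-\delta}A)^{1/t}$. Within a group, let $\tilde f_1,\dots,\tilde f_m$ be the estimates computed from its blocks with kernel $\Lambda$ and bandwidth $w$. For $1\le k\le m$, let $\widehat M_{E,k}$ be the median over the groups of
$$
\int_E\prod_{l=1}^k(\tilde f_l-q_{h_1}).\tag{2}
$$

*Confidence set.* Among the densities on $Q$ with $C^t$ norm at most $n$, fix a finite $e^{-n}$-net in the supremum norm. Let $\mathcal C$ consist of the members $g$ of the net that satisfy
$$
A^{p-k}\Big|\int_E(g-q_{h_1})^k-\widehat M_{E,k}\Big|\le n^{-\delta/2}\big(A_0+D+\|g-q_{h_1}\|\big)^p\tag{3}
$$
for all tuples, all cells and all $1\le k\le m$. Let $h(g)$ minimize $\|q_h-g\|$ over $\mathcal H$, and put
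$$
\rho(g)=A_0+\|q_{h(g)}-g\|.
$$

*Outputs.* The **selector** is $H=h(\hat g)$, where $\hat g$ minimizes $\rho$ over $\mathcal C$. For the **aggregate**, take the first $z$ in a fixed dense sequence in $L_p(Q)$ that minimizes $\max_{g\in\mathcal C}\|z-g\|/\rho(g)$ to within $1/n$, and truncate its values to $[0,n]$. If $\mathcal C$ is empty, take any $H\in\mathcal H$ and $z=0$.

### 2.2 Efficiency Results

Define
$$
s_*(p)=\begin{cases}r\,\dfrac{p-2}{p-1}&\text{if }p\text{ is an even integer},\\[2mm] r&\text{otherwise.}\end{cases}
$$

**Theorem 2.1.** *Assume (A1)–(A3). If $s>s_*(p)$, there is a bandwidth selector that is asymptotically efficient on $\mathcal F_s$. If $0<s\le s_*(p)$, then $c(K,p,s)>1$, so no selector is efficient and no other estimator matches the best bandwidth.*

*Remark 1.* A density can oscillate at scales too fine to estimate. Under $L_2$ loss these oscillations add nearly the same amount to the loss of every reasonable bandwidth. Under other losses, the local distribution of their values affects which bandwidth is best, and the data reveal only a few moments of that distribution. When $p$ is even, $p-1$ moments determine all differences of losses. For other $p$, no finite number of moments does.

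*Remark 2.* For even $p$, the rate of Lepski et al. (1999) for estimating an $L_p$ norm in one-dimensional white noise is $n^{-s/(2s+1-1/p)}$. This is $o(b)$ only when $s>r(p-1)/p$. The threshold for selection is strictly lower, because $\int f^p$ cancels when two bandwidths are compared.

## 3 Optimal Constants When Efficiency Fails

We now describe the best constant for all $s\le r$. Let $\mathcal P$ be the set of probability laws on $\mathbb R$ with bounded support. For $\nu\in\mathcal P$, put
$$
\ell_\nu(z)=\int|x-z|^p\,\nu(dx),\qquad \ell^*_\nu=\min_z\ell_\nu(z).
$$
For two laws with the same mean, let $\gamma(\nu_1,\nu_2)$ be the smallest $\gamma\ge0$ for which a single $z$ satisfies $\ell_{\nu_i}(z)\le\gamma\ell^*_{\nu_i}$ for $i=1,2$. Define
$$
\Gamma(p,m)=\sup\{\gamma(\nu_1,\nu_2):\nu_1,\nu_2\in\mathcal P\text{ have the same first }m\text{ moments}\}.
$$
We call a pair *anchored* if its common mean minimizes $\ell_{\nu_1}$. Let $\kappa_p$ be the supremum of $\ell_\nu(\int x\,d\nu)/\ell_\nu^*$ over nondegenerate $\nu\in\mathcal P$.

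**Lemma 3.1.** *Let $1\le m\le p$.*

*(a) $1\le\Gamma(p,m)\le\Gamma(p,1)=\Gamma(p,2)=\kappa_p\le2^p$, and $\kappa_1=2$.*

*(b) $\Gamma(p,m)=1$ if and only if $p$ is an even integer and $m\ge p-1$.*

*(c) The supremum defining $\Gamma(p,1)$ is approached by anchored pairs. Whenever $\Gamma(p,m)>1$, some anchored pair with the same first $m$ moments has $\gamma(\nu_1,\nu_2)>1$.*

The smoothness above which the $k$th moment can be used is
$$
s_k=\max\left\{\frac{(k-1)r}{k},\ \frac{(k-1)(pr-d)}{(k-1)p+2k}\right\}.\tag{4}
$$
The sequence $s_k$ increases strictly from $s_1=0$ to $r$. The second term is the larger one only when $p>k(2+d/r)$. In particular, $s_{p-1}=s_*(p)$ for even $p$. For $0<s\le r$, let
$$
m=m(p,s)=\max\{k\in\mathbb N:\ k\le p,\ s_k<s\}.
$$

**Theorem 3.1.** *Assume (A1)–(A3) and $0<s\le r$. Run the procedures of Section 2.1 with $m=m(p,s)$, a noninteger $t\in(s_m,s)$, and a sufficiently small $\delta=\delta(p,r,d,t)$. Then the aggregate satisfies $\mathcal E(\hat f,f)\le\Gamma(p,m)$ for every $f\in\mathcal F_s$. If $p$ is even and $m\ge p-1$, the selector is asymptotically efficient on $\mathcal F_s$.*

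The next result gives the matching lower bound.

**Theorem 3.2.** *Assume (A1)–(A3) and $0<s\le r$, and let $m=m(p,s)$.*

*(a) If $\Gamma(p,m)>1$, then $c(K,p,s)>1$.*

*(b) If $m=1$, or if $\sup\widehat K>1$, then $c(K,p,s)=\Gamma(p,m)$.*

By (A1), $r$ is even. The kernel with $\widehat K(\omega)=(1+2|\omega|^r)e^{-|\omega|^r}$ satisfies (A1)–(A3) and has $\sup\widehat K>1$. Hence, for all $p$, $d$ and $s\le r$,
$$
\max_{K\text{ of order }r}c(K,p,s)=\Gamma\big(p,m(p,s)\big).
$$

*Remark 3.* The two terms in (4) come from different least favorable densities. In the first, the oscillations occupy a set of fixed volume. In the second, they occupy a cube only slightly wider than the bandwidth. For large $p$ such a cube can dominate the loss while containing few observations.

## 4 Examples

We take $r=2$. For $p>1$, the recentering constant is known to be
$$
\kappa_p=\max_{0\le x\le1}\big(x^{p-1}+(1-x)^{p-1}\big)\big(x^{1/(p-1)}+(1-x)^{1/(p-1)}\big)^{p-1}
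$$
(Franchetti, 1990; Móri, 2009). We use this formula only for the numerical value below.

For $1\le p<2$ we always have $m=1$. The optimal constant is then $\kappa_p$ for every kernel and every $s\le2$. Under $L_1$ loss, for example, the factor 2 is unavoidable even for densities that lie in $C^t$ for all $t<2$. For $p=2$ the threshold is zero, in agreement with Stone (1984).

For $p=4$, efficient selection is possible exactly when $s>4/3$, in every dimension. The kernel-free constant equals $\kappa_4\approx2.155$ for all $s\le4/3$ and then drops to one. For $p=3.99$ or $p=4.01$ the threshold is $2$.

For $p=6$ and $d=1$, we have $(s_2,s_3,s_4,s_5)=(11/10,\,4/3,\,3/2,\,8/5)$. The first value comes from the second term in (4), and efficiency begins above the last.

## 5 Concluding Remarks

We have characterized the pairs $(p,s)$ for which a kernel bandwidth can be selected efficiently, and found the best kernel-free constant in the remaining cases.

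Some questions are not settled here. Suppose that $\widehat K\le1$, as it is for nonnegative kernels, and that $m\ge2$ and $\Gamma(p,m)>1$. For such a kernel we prove only that $1<c(K,p,s)\le\Gamma(p,m)$. Below the threshold our upper bound is attained by an aggregate, and the best constant among bandwidth selectors may be larger. The procedures use a lower bound on $s$, and they are not computationally efficient. The case $p=\infty$ is not covered.

## Appendix A: Preliminary Results

In all proofs, $c$ and $C$ are positive constants that do not depend on $n$, on bandwidths or on cells. They may depend on the fixed density under consideration. We write $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$.

**Proof of Lemma 3.1.** Taking $\nu_1=\nu_2$ nondegenerate gives $\Gamma(p,m)\ge1$. Taking $z$ to be the common mean gives $\Gamma(p,m)\le\kappa_p$, and $\kappa_p\le2^p$ by the inequalities of Jensen and Minkowski.

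Let $\nu$ be centered and nondegenerate. The anchored pair $(\delta_0,\nu)$ forces $z=0$, so $\gamma(\delta_0,\nu)=\ell_\nu(0)/\ell^*_\nu$. Hence $\Gamma(p,1)=\kappa_p$. The law $\nu$ and its reflection share two moments, and $\max\{\ell_\nu(z),\ell_\nu(-z)\}\ge\ell_\nu(0)$ by convexity. Hence $\Gamma(p,2)=\kappa_p$. Bernoulli laws with small success probability give $\kappa_1=2$. This proves (a), and all the claims for $p=1$.

If $p$ is even and two laws share $p-1$ moments, then $\ell_{\nu_1}-\ell_{\nu_2}$ is constant. The two functions have the same minimizer, so $\Gamma(p,m)=1$ for $m\ge p-1$.

In every other case with $p>1$, $\psi$ is not a polynomial of degree at most $m$. A nonzero divided difference of order $m+1$ then gives a finitely supported signed measure $\sigma$ that annihilates these polynomials and has $\int\psi\,d\sigma\ne0$. Let $\zeta$ be the sum of $|\sigma|$ and its reflection, and let $\nu_1,\nu_2$ be the normalizations of $\zeta$ and $\zeta+\sigma$. They share $m$ moments. Their mean, zero, is the unique minimizer of $\ell_{\nu_1}$, whereas $\ell_{\nu_2}'(0)=-p\int\psi\,d\nu_2\neq0$. Thus $\gamma(\nu_1,\nu_2)>1$. ∎

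Before proving the theorems we establish three lemmas. The first makes moments agree exactly.

**Lemma A.1.** *Let $\nu_1,\dots,\nu_T\in\mathcal P$, $M\in\mathbb N$ and $A>0$. There are nonnegative measures $\zeta_i$ on $\{0,A,\dots,MA\}$ such that the measures $\nu_i+\zeta_i$ have the same moments of orders $0,\dots,M$. The $\zeta_i$ have a common total mass, which is at most*
$$
C_M\,T\sum_{k=1}^MA^{-k}\max_i\Big|\int x^k\,d(\nu_i-\nu_1)\Big|.
$$

*Proof.* Invert the Vandermonde matrix of $0,\dots,M$. This gives a signed measure $\sigma_i$ on $\{0,A,\dots,MA\}$ with the same moments of orders $0,\dots,M$ as $\nu_1-\nu_i$. Its total variation is at most $C_M\sum_kA^{-k}|\int x^kd(\nu_i-\nu_1)|$. Take $\zeta_i=\sigma_i+\sum_l|\sigma_l|$. ∎

The second is a sampling argument in the spirit of Maurey's empirical method.

**Lemma A.2.** *There is a sequence $\varepsilon_T\to0$, depending only on $p$, such that the empirical law $\hat\nu$ of $T$ independent draws $\xi_1,\dots,\xi_T$ from any $\nu\in\mathcal P$ satisfies $E\ell^*_{\hat\nu}\ge(1-\varepsilon_T)\ell^*_\nu$.*

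*Proof.* We may assume that $\ell_\nu^*=\ell_\nu(0)=1$. Then $\int\psi\,d\nu=0$, where for $p=1$ we choose $\psi(0)\in[-1,1]$ to make this true. Put $Y=\ell_{\hat\nu}(0)$ and $W=\int\psi\,d\hat\nu$.

A minimizer $z$ of $\ell_{\hat\nu}$ has $|z|\le2Y^{1/p}$ by Minkowski's inequality, and convexity gives $\ell_{\hat\nu}(z)\ge Y-pzW$. Therefore
$$
E\ell_{\hat\nu}^*\ge1-2pE(Y^{1/p}|W|).
$$
For $p>1$, let $p'=p/(p-1)$, so that $E|\psi(\xi_1)|^{p'}=1$. The Hölder and Marcinkiewicz–Zygmund inequalities give
$$
E(Y^{1/p}|W|)\le(E|W|^{p'})^{1/p'}\le C_pT^{-\min(1/p,1/2)}.
$$
For $p=1$, separating the first summand of $W$ gives $E(Y|W|)=E(|\xi_1||W|)\le T^{-1}+T^{-1/2}$. ∎

The third collects standard facts about the bias $B_h=K_h*f-f$ and the noise $Z_{n,h}=f_{n,h}-K_h*f$.

**Lemma A.3.** *Let $f\in C^t$ be a density that vanishes outside $Q$.*

*(a) For $j\ge1$ and $n^{-1/d}\le h\le1$,*
$$
(E|Z_{n,h}(x)|^j)^{1/j}\le C_j(nh^d)^{-1/2}(1+|x|)^{-d-1},
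$$
*where $C_j$ depends on $f$ only through an upper bound on $\sup f$.*

*(b) $\|B_h\|\le Ch^{\min(t,r)}$ for $h\le1$, and $\|B_h\|\ge c\min(h,1)^r$ for all $h$.*

*(c) $E\int_Q|f_{n,h}-f|\ge c(1+nh^d)^{-1/2}$ for all sufficiently small $h$.*

*Consequently $R_n(f)^{1/p}\ge cb$, and $R_n(f)^{1/p}\le Cn^{-t/(2t+d)}$ if $t<r$.*

*Proof.* For every $x$, $E|K_h(x-X_1)|^j\le Ch^{-d(j-1)}$. At distance more than one from $Q$, (A3) gives $|K_h(x-X_1)|\le Ch^{r+1}(1+|x|)^{-d-1}$. Rosenthal's inequality now gives (a). The same tail bound and Taylor's theorem give the upper bound in (b).

For the lower bound, take a monomial of degree $r$ whose integral against $K$ is some $\beta\ne0$. Let $\varphi$ be smooth, compactly supported, and equal to this monomial near $Q$. Then
$$
\int B_h\varphi=\int f\,(K_h*\varphi-\varphi)=\beta h^r+o(h^r),
$$
and Hölder's inequality proves the bound for small $h$. The function $h\mapsto\|B_h\|$ is continuous, with lower limit at least $\|f\|$ at infinity. It never vanishes, because the Fourier transform of $f$ is analytic and $\widehat K$ tends to zero at infinity. This proves (b).

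For (c), put $y=nh^d$ and consider a closed cube on which $f>0$. For small $h$, uniformly on this cube, $EZ_{n,h}^2\ge c/y$ and $EZ_{n,h}^4\le C(y^{-2}+y^{-3})$. Hence
$$
E|Z_{n,h}|\ge(EZ_{n,h}^2)^{3/2}(EZ_{n,h}^4)^{-1/2}\ge c(1+y)^{-1/2}.
$$
Since $|B_h|\le E|Z_{n,h}+B_h|$, we have $E|Z_{n,h}|\le2E|f_{n,h}-f|$, which gives (c).

Finally, $(E\|f_{n,h}-f\|^p)^{1/p}$ dominates both $\|B_h\|$ and the left side of (c). The bounds on $R_n(f)$ follow by optimizing over $h$. ∎

Both the upper and the lower bounds are governed by
$$
\Theta_k(A,a)=n^{-k}A^{\,p-2k-d(k-1)/t}\,a^{-p}.
$$
Substituting $n=\eta^{-2r-d}$ and $b=\eta^r$ gives
$$
\Theta_k(b,b)=\eta^{\,d\{kt-(k-1)r\}/t},\qquad
\Theta_k(b\eta^{-d/p},b)=\eta^{\,d\{((k-1)p+2k)t-(k-1)(pr-d)\}/(pt)}.\tag{5}
$$
If $t>s_k$, both quantities tend to zero polynomially in $n$. If $t<s_k$, at least one tends to infinity polynomially.

## Appendix B: Upper Bounds

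Fix $f\in\mathcal F_s$, take $m$ and $t$ as in Theorem 3.1, and write $\Gamma=\Gamma(p,m)$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-j})$ for every $j$. We write $U\lesssim V$ for $U\le n^{o(1)}V$, where the $o(1)$ is deterministic and uniform over bandwidths, tuples and cells.

**Lemma B.1.** *Let $\sigma_h=(nh^d)^{-1/2}$. With overwhelming probability, for all $h\in\mathcal H$,*
$$
\|q_h-f\|\ge c\sigma_h,\qquad \|q_h-K_h*f\|+\sup_Q|q_h-K_h*f|\lesssim\sigma_h,\tag{6}
$$
$$
\|f_{n,h}-q_h\|\lesssim n^{-\delta/2}\|q_h-f\|.\tag{7}
$$

*Proof.* The variable $\int_Q|q_h-f|$ is at most $\|q_h-f\|$, and it changes by $O(1/n)$ when one observation changes. By Lemma A.3(c), its mean is at least a constant times $\sigma_h\ge n^{-1/2+\delta d/2}$. McDiarmid's inequality gives the first claim.

The second follows from Lemma A.3(a) with $j$ arbitrarily large, Markov's inequality and a union bound. For the supremum it suffices to use a grid of polynomial size, since the functions have polynomially bounded Lipschitz constants.

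Finally, $f_{n,h}-q_h$ is $n_2/n$ times the difference between the noise terms of the two parts of the sample. Since $n_2h^d\ge1$, the same moment bound gives $\|f_{n,h}-q_h\|\lesssim(n_2/n)^{1/2}\sigma_h$. With (6), this proves (7). ∎

**Lemma B.2.** *If $\delta$ is small enough, then with overwhelming probability $\mathcal C$ contains a function $g^\circ$ with $\sup|g^\circ-f|\le e^{-n}$.*

*Proof.* Condition on the observations that define the $q_h$, and suppose that (6) holds. Fix a tuple, and put
$$
q=q_{h_1},\qquad a=A_0+D+\|f-q\|,\qquad F(x)=A(x)+|f(x)-q(x)|.
$$
Each $\|q_{h_i}-f\|$ is at most $a$. By (6) and (1),
$$
h_i^{-d}\le Cna^2,\qquad\|B_{h_i}\|\lesssim a,\qquad b\lesssim a\lesssim1,\qquad\int_QF^p\lesssim a^p.\tag{8}
$$

We first prove that, on $Q$,
$$
b\lesssim A\lesssim(na^{p+2})^{1/p},\qquad F\lesssim a^\theta,\quad\text{where }\theta=\frac{pt}{pt+d}.\tag{9}
$$
As in Goldenshluger and Lepski (2011), we use the commutativity of convolution, which gives $B_h-B_{h'}=K_{h'}*B_h-K_h*B_{h'}$. Hölder's inequality yields
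$$
\sup|B_h-B_{h'}|\le C\min(h,h')^{-d/p}(\|B_h\|+\|B_{h'}\|).
$$
Together with (6) and (8), this proves the upper bound on $A$. The lower bound holds because $A\ge A_0$. Next, $B_h$ is bounded in $C^t$ uniformly in $h$. For every $y>0$ we therefore have
$$
|B_h|\le|B_h-\Lambda_y*B_h|+|\Lambda_y*B_h|\le Cy^t+Cy^{-d/p}\|B_h\|.
$$
The choice $y=a^{\theta/t}$ gives $\sup|B_{h_i}|\lesssim a^\theta$. The bound on $F$ now follows from (6).

Fix a cell $E$ and $k\le m$. Let $Y$ be $A^{p-k}$ times the statistic (2) for one group, and let $f_w=\Lambda_w*f$. Since $|f_w-f|\le Cn^{-\delta}A$ and $k\le p$,
$$
\Big|EY-A^{p-k}\int_E(f-q)^k\Big|\le Cn^{-\delta}\int_EF^p\lesssim n^{-\delta}a^p.\tag{10}
$$

For the variance, expand the product in (2) using $\tilde f_l-q=(f_w-q)+(\tilde f_l-f_w)$. A term with $j\ge1$ random factors has the form $\int\varphi\prod_{l=1}^j(\tilde f_l-f_w)$, where $\varphi=1_E(f_w-q)^{k-j}$. It is an average of $n_3^j$ orthogonal variables. Centering in each observation is an orthogonal projection, so the second moment of this term is at most
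$$
n_3^{-j}\iint\varphi(x)\varphi(y)\big[E\,\Lambda_w(x-X_1)\Lambda_w(y-X_1)\big]^jdx\,dy\le Cn_3^{-j}w^{-d(j-1)}\int\varphi^2.
$$
Here we used that the bracket is $O(w^{-d})$ and vanishes unless $|x-y|\le Cw$. With $C_0=2m+dm/t$, it follows that
$$
\operatorname{Var}Y\le Cn^{C_0\delta}\sum_{j=1}^kV_j,\qquad V_j=n^{-j}A^{2(p-k)-d(j-1)/t}\int_EF^{2(k-j)}.
$$
We claim that $V_j\lesssim n^{-c_0}a^{2p}$ for some $c_0=c_0(p,r,d,t)>0$.

*Case 1: $2(k-j)\le p$.* Since $F\ge A$, (8) gives $\int_EF^{2(k-j)}\lesssim A^{2(k-j)-p}a^p$. Hence $V_j\lesssim a^{2p}\Theta_j(A,a)$. Let $\beta=p-2j-d(j-1)/t$ be the exponent of $A$ in $\Theta_j$.

If $\beta\le0$, then $\Theta_j(A,a)\lesssim\Theta_j(b,b)$. If $\beta>0$, substitute the upper bound on $A$ from (9). The resulting exponent of $a$ is $\beta(p+2)/p-p$, which is negative because $\beta\le p-2$. We may therefore replace $a$ by $b$, and we obtain $\Theta_j(A,a)\lesssim\Theta_j(b\eta^{-d/p},b)$. In both situations the claim follows from (5), since $t>s_m\ge s_j$.

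*Case 2: $2(k-j)>p$.* Here $1\le j<p/2<m$, and therefore $t>r(1-2/p)$. By (9),
$$
A^{2(p-k)}F^{2(k-j)}\le F^{2p-2j}\lesssim F^pa^{\theta(p-2j)}.
$$
Using the lower bounds on $A$ and $a$, we get
$$
V_j\lesssim a^{2p}\,n^{-j}\,b^{\,\theta(p-2j)-p-d(j-1)/t}.
$$
The factor multiplying $a^{2p}$ is a power of $\eta$ whose exponent is affine in $j$. At $j=1$ and $j=p/2$ this exponent equals, respectively,
$$
d\Big(1-\frac{r(p-2)}{pt+d}\Big)\qquad\text{and}\qquad\frac{d\{pt-r(p-2)\}}{2t}.
$$
Both are positive, which proves the claim.

Choose $\delta$ with $(C_0+2)\delta\le c_0$. By (10) and Chebyshev's inequality, for large $n$,
$$
\Big|Y-A^{p-k}\int_E(f-q)^k\Big|\le\tfrac12n^{-\delta/2}a^p
$$
with probability at least $3/4$. The median over the groups violates this bound with probability at most $e^{-L^2/8}$. There are $e^{O(L\log L)}$ choices of tuple, cell and $k$. With overwhelming probability, therefore, $f$ satisfies every constraint (3) with half the stated tolerance.

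For large $n$ the net contains a $g^\circ$ within $e^{-n}$ of $f$. Replacing $f$ by $g^\circ$ changes each side of (3) by at most $n^Ce^{-n}$, which is negligible compared with $n^{-\delta/2}A_0^p$. ∎

The next lemma is deterministic.

**Lemma B.3.** *Let $n$ be large and let $g_1,\dots,g_T\in\mathcal C$. Put $h_i=h(g_i)$ and $\bar\rho=\max_i\rho(g_i)$. Then the tuple $(h_1,\dots,h_T)$ has $D\le C\bar\rho$, and there is a $z\in L_p(Q)$ with*
$$
\|z-g_i\|^p\le\Gamma\rho(g_i)^p+C(T/L)\bar\rho^{\,p}\qquad\text{for all }i.
$$

*Proof.* Write $q_i=q_{h_i}$ and $S=\bar\rho+2D$. Since $A_0+D+\|g_i-q_1\|\le S$, (3) gives, for each cell and each $k\le m$,
$$
A^{p-k}\Big|\int_E(g_i-q_1)^k-\int_E(g_1-q_1)^k\Big|\le2n^{-\delta/2}S^p.\tag{11}
$$
By (1), the rounding errors satisfy
$$
\|(q_i-q_1-u_i)1_Q\|\le TS/L.\tag{12}
$$

On a cell $E$ of positive volume, let $\nu_i$ be the law of $g_i-q_1$ under the uniform distribution on $E$. Apply Lemma A.1 with $M=m$ and with the value of $A$ on $E$. After normalization, the measures $\nu_i+\zeta_i$ share $m$ moments. By the definition of $\Gamma$, the intervals on which their loss functions are within a factor $\Gamma$ of their minima intersect pairwise. These intervals therefore have a common point $z_E$, and
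$$
\int|x-z_E|^pd\nu_i\le\int|x-z_E|^pd(\nu_i+\zeta_i)\le\Gamma\int|x-u_i|^pd(\nu_i+\zeta_i).
$$
On the support of $\zeta_i$ we have $|x-u_i|\le(m+1)A$. Multiplying by the volume of $E$ and using (11) gives
$$
\int_E|g_i-q_1-z_E|^p\le\Gamma\int_E|g_i-q_1-u_i|^p+CTn^{-\delta/2}S^p.
$$

Define $z=q_1+z_E$ on $E$, and $z=0$ outside $Q$. Summing over the $n^{o(1)}$ cells and using (12), we obtain
$$
\|z-g_i\|\le\Gamma^{1/p}\rho(g_i)+CTS/L.\tag{13}
$$
Thus $D\le2\max_i\|q_i-z\|\le C\bar\rho+CTS/L$. Since $T/L\to0$, this implies $S\le C\bar\rho$. Raising (13) to the power $p$ completes the proof. ∎

**Proof of Theorem 3.1.** We work on the events of Lemmas B.1 and B.2.

*The aggregate.* We use minimax duality, as Bousquet et al. (2019) do for $L_1$ hypothesis selection. Let $G,G_1,\dots,G_T$ be independent draws from an arbitrary law on the finite set $\mathcal C$. Apply Lemma A.2 to the law of $G(x)$, integrate over $x$, and then use Lemma B.3. This gives
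$$
(1-\varepsilon_T)\inf_zE\|z-G\|^p\le E\inf_z\frac1T\sum_{i=1}^T\|z-G_i\|^p\le\Big(\Gamma+\frac{CT^2}L\Big)E\rho(G)^p.
$$
Put $\Gamma_n=(\Gamma+CT^2/L)/(1-\varepsilon_T)$, which tends to $\Gamma$. The minimax theorem for finitely many convex functions gives
$$
\inf_z\max_{g\in\mathcal C}\{\|z-g\|^p-\Gamma_n\rho(g)^p\}\le0.
$$
Truncation to $[0,n]$ does not increase the distance to $f$ when $n$ is large. Hence the aggregate satisfies
$$
\|\hat f_n-f\|\le(\Gamma^{1/p}+o(1))\rho(g^\circ).\tag{14}
$$

*The selector.* Let $p$ be even and $m\ge p-1$. Apply Lemma B.3 to $(g^\circ,\hat g,\dots,\hat g)$, so that $q_2=q_H$ and $S\le C\rho(g^\circ)$. On each cell, $(x-u_2)^p-x^p$ is a polynomial in $x$ of degree at most $p-1$, and its coefficient of $x^k$ is $O(A^{p-k})$. By (11), the values of
$$
\int_Q\{(g-q_1-u_2)^p-(g-q_1)^p\}
$$
at $g=g^\circ$ and $g=\hat g$ differ by $o(S^p)$. By (12), replacing $q_1+u_2$ with $q_2$ changes each value by $o(S^p)$. Both $g^\circ$ and $\hat g$ vanish outside $Q$, so
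$$
\|q_2-g^\circ\|^p-\|q_1-g^\circ\|^p\le\|q_2-\hat g\|^p-\|q_1-\hat g\|^p+o(S^p)\le o(S^p).
$$
The last inequality holds because $q_2$ is the candidate closest to $\hat g$. In view of (7), the bound (14) holds for $\hat f_n=f_{n,H}$ with $\Gamma=1$.

*Comparison with the oracle.* By (7),
$$
\rho(g^\circ)\le(1+o(1))\min_{h\in\mathcal H}\|f_{n,h}-f\|+o(b).
$$
Choose a deterministic $h^*$ whose risk is at most $(1+1/n)R_n(f)$. By Lemma A.3, both $(h^*)^r$ and $(1+n(h^*)^d)^{-1/2}$ are $O(n^{-t/(2t+d)})$. If $\delta$ is small, $h^*$ is therefore eventually within $n^{-3}$ of a point of $\mathcal H$. On the range of $\mathcal H$, (A3) gives $\|\partial_hK_h\|\le Ch^{-d-1}\le Cn^2$, so moving to that point changes the estimate by $O(1/n)$.

Since $R_n(f)^{1/p}\ge cb$, the expected loss on our event is at most $(\Gamma+o(1))R_n(f)$. Off this event the loss is at most $n^C$, and its contribution is negligible. ∎

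## Appendix C: Lower Bounds

The main step is a local lower bound based on two priors with matching moments.

**Lemma C.1.** *Let $\nu_1,\nu_2\in\mathcal P$ have the same first $M\ge1$ moments, and let $\mu$ be their mean. Suppose that*
$$
\inf_z\sum_{i=1}^2\alpha_i\ell_{\nu_i}(z)>\gamma\sum_{i=1}^2\alpha_i\ell_{\nu_i}\big(\mu\widehat K(\tau_i\omega)\big)\tag{15}
$$
*for some $\gamma>0$, weights $\alpha_i\ge0$, numbers $\tau_i>0$ and unit vector $\omega$. Let $t<s_{M+1}$, let $\epsilon>0$, and let $f_0$ be a smooth density supported in $Q$. Then, for all large $n$ and every estimator $\hat f_n$, some smooth density $f$ supported in $Q$ satisfies*
$$
\|f-f_0\|_{C^t}\le\epsilon\qquad\text{and}\qquad E\|\hat f_n-f\|^p>\gamma R_n(f).
$$

*Proof.* Choose orthonormal coordinates with first axis $\omega$, such that $f_0$ is bounded away from zero on a cube $[0,v_0]^d$.

*Scales.* Put $\lambda=\eta L$. If $t<rM/(M+1)$, let $J=\lfloor v_0/(2\lambda)\rfloor$. Otherwise $t$ is below the second term of (4) with $k=M+1$, which implies $t<r-d/p$, and we let $J=\lfloor L\rfloor$. Define
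$$
v=2J\lambda,\qquad U=[0,v]^d,\qquad a=bL^{r+1},\qquad A=av^{-d/p}.
$$
Up to constants and powers of $L$, $A$ equals $b$ in the first case and $b\eta^{-d/p}$ in the second. In both cases $A\to0$ and $LA^{1/t}/\lambda\to0$. Choose $w\sim LA^{1/t}$ with $\lambda/w$ an integer, and put $N=(v/w)^d/2$ and $\varrho=nA^2w^d$. By (5),
$$
N\varrho^{M+1}=n^{o(1)}/\Theta_{M+1}(A,a)\to0.\tag{16}
$$
In particular, $\varrho\to0$.

*Priors.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth and $\mathbb Z^d$-periodic, and let it vanish near the faces of the unit lattice cubes. Write $\langle\cdot\rangle$ for the average over a period, and set
$$
\phi(x)=1_U(x)\cos(\pi x_1/\lambda)\,\chi(x/w).
$$
Divide $U$ into cubes of side $w$. Pair each cube in a slab $2j\lambda\le x_1<(2j+1)\lambda$ with its translate by $\lambda$ along the first axis. There are $N$ pairs, and $\phi$ integrates to zero over each of them.

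Under prior $i$, let $\xi(x)$ be constant on each pair, with independent values drawn from $\nu_i$, and let
$$
f=f_0+A\xi\phi.
$$
For large $n$ this is a smooth density supported in $Q$, and $\|f-f_0\|_{C^t}\le CAw^{-t}\to0$. Let $P_i$ be the marginal law of the sample under prior $i$, and let $E_i$ denote expectation over both the prior and the sample.

*Information in the sample.* The probability of each pair does not depend on $\xi$. Given which observations fall in which pair, the locations in different pairs are independent under $P_i$.

Fix a pair that contains $k$ observations. Let $P$ be the normalized restriction of $f_0+A\mu\phi$ to the pair, and let $\vartheta=A\phi/(f_0+A\mu\phi)$. Then $\int\vartheta\,dP=0$ and $|\vartheta|\le CA$. With respect to $P^k$, the locations have density
$$
W_i(y_1,\dots,y_k)=\int\prod_{l=1}^k\{1+(x-\mu)\vartheta(y_l)\}\,\nu_i(dx).
$$
Jensen's inequality, together with $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, gives $W_i\ge e^{-CkA^2}$. When the product is expanded, the terms indexed by different subsets are orthogonal. Those of degree at most $M$ cancel in $W_1-W_2$. Therefore
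$$
\int\frac{(W_1-W_2)^2}{W_1}\,dP^k\le e^{CkA^2}\sum_{j>M}\binom kj(CA^2)^j.\tag{17}
$$

The count $k$ is binomial with success probability $\beta\le Cw^d$. For $y\ge1$ it satisfies $E[y^k\binom kj]\le(n\beta y)^je^{n\beta(y-1)}$. The mean of the right side of (17) is thus $O(\varrho^{M+1})$. Kullback–Leibler divergence is at most $\chi^2$ divergence, so the chain rule and (16) give
$$
\mathrm{KL}(P_2,P_1)\le CN\varrho^{M+1}\to0.
$$

The same calculation, with the sum in (17) starting at $j=1$, applies when the value of $\xi$ on a single pair is fixed. It shows that the resulting conditional law of the sample has divergence $O(\varrho)$ from $P_i$. By Pinsker's inequality, the joint law of $\xi(x)$ and the sample under prior $i$ is within $o(1)$ of $\nu_i\otimes P_1$ in total variation, uniformly in $x\in U$.

*Risk of an arbitrary estimator.* Where $\phi(x)\ne0$, write $\hat f_n(x)=f_0(x)+A\phi(x)\hat z(x)$. Projecting $\hat z(x)$ onto a bounded interval that contains the supports of $\nu_1$ and $\nu_2$ can only reduce the loss. The total variation bound then gives
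$$
\sum_i\alpha_iE_i|\hat f_n(x)-f(x)|^p\ge A^p|\phi(x)|^p\Big\{\inf_z\sum_i\alpha_i\ell_{\nu_i}(z)-o(1)\Big\}.
$$
With $c_p=\int_0^1|\cos\pi y|^pdy$, integration yields, uniformly over estimators,
$$
\sum_i\alpha_iE_i\|\hat f_n-f\|^p\ge c_pa^p\Big\{\langle\chi^p\rangle\inf_z\sum_i\alpha_i\ell_{\nu_i}(z)-o(1)\Big\}.\tag{18}
$$

*Risk of the oracle.* Under prior $i$ use the bandwidth $h=\tau_i\lambda/\pi$, and write
$$
f_{n,h}-f=Z_{n,h}+(K_h*f_0-f_0)+A\{K_h*(\xi\phi)-\xi\phi\}.
$$
By Lemma A.3, $(E_i\|Z_{n,h}\|^p)^{1/p}=O(b)$ and $\|K_h*f_0-f_0\|=O(bL^r)$. Both are $o(a)$.

Put $\phi_0(x)=1_U(x)\cos(\pi x_1/\lambda)$ and $z_i=\mu\widehat K(\tau_i\omega)$. We claim that
$$
E_i\|K_h*(\xi\phi)-\langle\chi\rangle z_i\phi_0\|^p=o(v^d).\tag{19}
$$
The function inside the norm is uniformly bounded, so it suffices to prove this for $p=1$.

Let $G=\xi\phi-\mu\langle\chi\rangle\phi_0$, and let $V$ be the uniform density on a centered cube of side $\sqrt{w\lambda}$. Then
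$$
\|K_h*G\|_1\le\|K_h-K_h*V\|_1\|G\|_1+\|K\|_1\|V*G\|_1.
$$
The first term is $o(v^d)$ because $\sqrt{w\lambda}/h\to0$. In the second, $V*G(x)$ averages over a growing number of the small cubes, on which the values of $\xi$ are independent and the cosine is asymptotically constant. Hence $E_i|V*G(x)|\to0$ uniformly in $x$. Since $V*G$ is supported on a set of volume $O(v^d)$, the second term has mean $o(v^d)$.

Because $K$ is even, convolution with $K_h$ multiplies $\cos(\pi x_1/\lambda)$ by $\widehat K(\tau_i\omega)$. As $h/v\to0$,
$$
\|K_h*\phi_0-\widehat K(\tau_i\omega)\phi_0\|_1\le\int|K(y)|\operatorname{vol}\big(U\triangle(U+hy)\big)\,dy=o(v^d).
$$
This proves (19). Minkowski's inequality now gives
$$
E_iR_n(f)\le c_pa^p\Big\{\int\Big\langle\big|x\chi-\langle\chi\rangle z_i\big|^p\Big\rangle\,\nu_i(dx)+o(1)\Big\}.\tag{20}
$$

As $\chi\to1$ in measure, $\langle\chi^p\rangle\to1$ and the integral in (20) tends to $\ell_{\nu_i}(z_i)$. By (15), (18) and (20), we can therefore fix $\chi$ so that
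$$
\sum_i\alpha_iE_i\{\|\hat f_n-f\|^p-\gamma R_n(f)\}>0
$$
for all large $n$ and all estimators. Some $f$ in the support of one of the priors has the required properties. ∎

**Proof of Theorem 3.2.** Take a pair $\nu_1,\nu_2$ with the same first $m$ moments, and let $0<\gamma<\gamma(\nu_1,\nu_2)$. Assume that the pair is anchored or that $\sup\widehat K>1$. By Lemma 3.1(c) and Theorem 3.1, both parts of the theorem follow once we show that $c(K,p,s)\ge\gamma$.

We first arrange (15). The function $\max_i\{\ell_{\nu_i}(z)-\gamma\ell^*_{\nu_i}\}$ has a positive minimum. The minimax theorem gives weights $\alpha_i\ge0$ with
$$
\inf_z\sum_i\alpha_i\ell_{\nu_i}(z)>\gamma\sum_i\alpha_i\ell_{\nu_i}^*.
$$
This inequality is unchanged when both laws are translated by the same amount. We may thus choose their mean $\mu$ freely. Their loss functions then have minimizers $\mu+c_1$ and $\mu+c_2$, where $c_1$ and $c_2$ do not depend on $\mu$.

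- If the pair is anchored, take $c_1=0$ and $\mu=-c_2$. The minimizers are $\mu$ and $0$. These are the limits of $\mu\widehat K(\tau\omega)$ as $\tau\to0$ and $\tau\to\infty$.
- If $\sup\widehat K>1$, then for a suitable $\omega$ the range of $\tau\mapsto\widehat K(\tau\omega)$ contains a neighborhood of 1. For large $\mu$ it contains both numbers $1+c_i/\mu$.

In either case (15) holds by continuity.

Next we check that, for every $t<s$, the hypotheses of Lemma C.1 can be met with this $\gamma$. If $m<\lfloor p\rfloor$, then $s\le s_{m+1}$ and we take $M=m$.

If $m=\lfloor p\rfloor$, choose $M\ge m$ with $s_{M+1}>t$. Apply Lemma A.1 to the pair, and let the spacing $A$ tend to infinity. The first $m$ moments already agree, so the added measures have mass $O(A^{-m-1})$, and
$$
\int(1+|x|)^pd\zeta_i=O(A^{p-m-1})\to0.
$$
The normalized laws share $M$ moments. Their means converge to $\mu$. Their loss functions converge locally uniformly to $\ell_{\nu_i}$ and are at least $(1-o(1))\ell_{\nu_i}$ everywhere. Hence (15) persists for large $A$.

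Finally, a category argument produces a fixed density. Let $\mathcal X\subset\mathcal F_s$ be the closure of the smooth densities supported in $Q$ in the Fréchet space $\bigcap_{t<s}C^t$. Suppose that some estimator has $\mathcal E(\hat f,f)<\gamma$ for all $f\in\mathcal F_s$. Then $\mathcal X$ is the union of the sets
$$
\mathcal X_j=\{f\in\mathcal X:E\|\hat f_n-f\|^p\le\gamma R_n(f)\text{ for all }n\ge j\}.
$$
These sets are closed. Indeed, the risk of $\hat f_n$ is lower semicontinuous in $f$ by Fatou's lemma, and $R_n$ is an infimum of continuous functions.

By Baire's theorem, some $\mathcal X_j$ has nonempty interior in $\mathcal X$. It then contains $\{f\in\mathcal X:\|f-f_0\|_{C^t}\le\epsilon\}$ for some smooth $f_0\in\mathcal X$, some $t<s$ and some $\epsilon>0$. This contradicts Lemma C.1. ∎

**Proof of Theorem 2.1.** Suppose first that $s\le r$. By Lemma 3.1(b) and (4), $\Gamma(p,m(p,s))=1$ exactly when $p$ is even and $s>s_{p-1}=s_*(p)$. The claims follow from Theorem 3.1 and Theorem 3.2(a).

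For $s>r$ we use the double kernel idea of Devroye (1989). Take $r<t<\min(s,r+1)$, and let $\tilde f$ be the estimate with kernel $\Lambda$ and bandwidth $n^{-1/(2t+d)}$. Lemma A.3, applied to $\Lambda$, gives $E\|\tilde f-f\|^p=o(b^p)$. Let $H$ minimize $\|f_{n,h}-\tilde f\|$ over $h>0$ to within $1/n$. Then
$$
\|f_{n,H}-f\|\le\inf_{h>0}\|f_{n,h}-f\|+2\|\tilde f-f\|+1/n.
$$
Efficiency follows because $R_n(f)\ge cb^p$. ∎
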